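# Square-Root Width Suffices for Neural Tangent Reconstruction Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a trained network can give away its training data. Loo et al. proved that, at infinite width, any zero of their neural tangent kernel (NTK) reconstruction loss recovers the whole training set. Later guarantees hold at finite width, but use at least as many neurons as there are training points. We show that a linearized ReLU network with two hidden layers needs only about the square root of that number. For $N$ independent samples of quantized data in dimension $d$, width $\tilde O(\sqrt{Nd}+\mathrm{poly}(d))$ makes the *entire training set* the unique zero of the loss with least $\ell_1$ coefficient norm. This is optimal up to logarithms for large $N$. For continuous data, width $\tilde O(d\sqrt N+d^2)$ gives exact recovery. Width $\tilde O(\sqrt{Nd}+d)$ recovers almost all of the data, even from heavily perturbed parameters. The guarantees hold simultaneously for all labels, training losses and stopping times, and for any number of reconstructed images.

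## 1 Introduction

Releasing a model can amount to releasing its data. Haim et al. (2022) extracted training images from trained weights. Loo, Hasani, Lechner, Amini and Rus (2024) then gave an attack with a guarantee. It fits the change in the parameters by a combination of gradients at candidate images, and their Theorem 1 says that a perfect fit recovers every training point in the infinite-width limit.

Two questions follow: "*How wide must the network be?*" and "*What survives when the fit is imperfect?*" A network with two hidden layers of width $w$ has about $w^2$ parameters, and the data consist of $Nd$ numbers. Counting therefore suggests $w\approx\sqrt{Nd}$. Loo et al. also observed that taking $w\propto\sqrt N$ kept their attack at roughly constant strength. We make the following **contributions**.

**We prove exact recovery of the entire training set at width proportional to $\sqrt N$**, up to logarithms, for the architecture used in those experiments (Theorem 1).

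**We show that reconstruction is robust.** When the dual parameters have order one, most of the data survive a parameter perturbation of norm nearly $\sqrt N$ (Theorem 2).

**We show that width $\sqrt{Nd}$ is necessary**, up to logarithms, for any attack on finite-precision parameters (Proposition 3).

## 2 Background and Related Works

**Dataset Reconstruction.** Several works have moved beyond infinite width.

- Iurada et al. (2025) study random features with $N=O(d)$ and more than $Nd$ neurons. They show that candidates whose features span the training features lie near training points.
- Tansley et al. (2026) prove approximate recovery for random features with bounded activations. Their width grows with the fourth power of the $\ell_1$ norm of the coefficients, and is at least of order $dN^4$.
- Shen et al. (2026) treat polynomial activations by tensor decomposition.
- Tansley and Cartis (2026) obtain the smallest width we know of. For analytic activations and weight decay toward a known reference, they identify the data exactly when the first two hidden layers have widths at least $N+d+1$ and $N$.

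The last result allows feature learning, which ours does not. It tests membership in the row space of the second-layer update, so it needs $N<w$. We allow $N$ nearly as large as $w^2/d$.

**Neural Tangent Kernel.** Wide networks follow their linearization (Jacot et al., 2018; Lee et al., 2019). For smooth activations, Bombari et al. (2022) showed that $\tilde O(\sqrt N)$ neurons can make the empirical NTK invertible on the training set. Reconstruction asks for more, since it must exclude every competing set of inputs.

**Sparse Recovery.** Minimizing an $\ell_1$ norm over a continuum of locations, and dividing the error into near and far parts, are ideas from super-resolution (Candès and Fernandez-Granda, 2014; Poon et al., 2023). Ghost samples go back to Vapnik and Chervonenkis (1971). For finite matrices, null-space bounds on random supports appear in Chen et al. (2026) and in arXiv:2612.44452. The latter also uses symmetrization and contraction.

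## 3 A Reconstruction Attack for Narrow Networks

Let $S$ be the unit sphere in $\mathbb R^d$, let $d,w\ge2$, and let $\sigma$ be the ReLU, with $\sigma'(0)=0$. The network is
$$f_\theta(z)=\sqrt{2/w}\sum_{j\le w}o_j\,\sigma(u_j\cdot h(z)),\qquad h(z)=\sqrt{2/w}\,\big(\sigma(v_j\cdot z)\big)_{j\le w}.$$
At the initialization $\theta_0$, all weights are independent standard Gaussians. Trainable biases initialized at zero may be added. Write $\phi(z)=\nabla_\theta f_{\theta_0}(z)$.

The training inputs $X_T=\{x_1,\dots,x_N\}$ are independent samples from a distribution $\mu$ on a known set $\Omega\subseteq S$, and are independent of $\theta_0$. We assume that, for some $\delta,\gamma\in(0,1/2)$,
$$\mu\{x:|x-z|<\delta\}\le\gamma/N^2\quad\text{for all }z\in S.\tag{1}$$
Every distribution without atoms satisfies (1) for some $\delta$. The uniform distributions on $S$ and on the cube $\{\pm d^{-1/2}\}^d$ satisfy it with $\delta=1/4$ once $d\ge8\log(N^2/\gamma)$. Put
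$$\Lambda=\frac{\log w}{\delta\gamma}.$$

We write the parameter change as
$$\Delta\theta=\sum_{i\le N}\alpha_i\phi(x_i)+\zeta .$$
Gradient descent on the linearized network gives $\zeta=0$, for any loss and any stopping time. The vector $\zeta$ accounts for noise, rounding, or departure from linearity.

A *reconstruction* is a finite set $X_R\subseteq\Omega$, of any size, with nonzero coefficients $\beta_z$. The loss of Loo et al. and the total error are
$$\mathcal L=\Big\|\Delta\theta-\sum_{z\in X_R}\beta_z\phi(z)\Big\|^2,\qquad E=\sqrt{\mathcal L}+\|\zeta\|.$$

At finite width, $\mathcal L=0$ alone cannot force exact recovery on $S$. Indeed, $\phi$ is almost surely affine near each $x_i$, so $\phi(x_i)$ is a combination of gradients at other nearby points. We therefore break ties by $\|\beta\|_1$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (1) and one of the following conditions.*

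*(a) Quantized data: distinct points of $\Omega$ are at distance at least $\omega\in(0,2]$, and $w\ge\Lambda^C(\sqrt{Nd}+d^{3/2}/\omega)$. Set $\vartheta=1$.*

*(b) Continuous data: $\Omega=S$ and $w\ge\Lambda^C(d\sqrt N+d^2)$. Set $\vartheta=d^{1/4}$.*

*Then, with probability at least $1-C\gamma$, every $\alpha$, every $\zeta$ and every reconstruction satisfy*
$$\sum_{z\in X_R}|\beta_z|\operatorname{dist}(z,X_T)^2+\sum_{i\le N}\Big|\alpha_i-\sum_{|z-x_i|<\delta/2}\beta_z\Big|\le\Lambda^C\vartheta\Big(NE+(\|\beta\|_1-\|\alpha\|_1)_+\Big).$$
*In particular, if $\zeta=0$, there is exactly one reconstruction with $\mathcal L=0$ and least $\|\beta\|_1$. It consists of the training points with $\alpha_i\ne0$, with their true coefficients.*

Taking $X_R$ empty shows that the empirical NTK matrix $K_0$ is invertible. The theorem thus covers the mean squared error solution $\alpha=K_0^{-1}(y_T-f_{\theta_0}(X_T))$, although this $\alpha$ depends on the weights. The proviso $\alpha_i\ne0$ is the same as at infinite width.

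## 4 Why Do So Few Neurons Suffice?

We attach to each datapoint a linear *probe* of the second-layer gradient. Its response to an unrelated point is a product of two empirical averages, one per layer, and is typically of size $1/w$. A sum of $N$ such responses with random signs has size $\sqrt N/w$, and uniformity over the sphere costs a factor $\sqrt d$.

The signs of $\alpha$ cannot be treated as random. We obtain random signs by exchanging training points with ghost samples.

**Conventions.** The constants in $c$ and $O(\cdot)$ are absolute and independent of $C$. We write $A\lesssim B$ if $A\le\Lambda^{O(1)}B$, and $\tilde O(B)$ for a quantity whose absolute value is $\lesssim B$. We write $A\ll B$ if $A/B$ is below any prescribed negative power of $\Lambda$ once $C$ is large.

We may assume $\gamma\le1/16$. Our width conditions imply that $\Lambda$ is large, $\Lambda\ll w$, $d\ll w$ and $N\le w^2$. Set
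$$n=2N+w+(w/d)^{3/2},\qquad\eta=\sqrt{nd}/w,\qquad\tau=d^{3/2}/w .$$
Since $\eta^2=2Nd/w^2+d/w+(wd)^{-1/2}$, the hypotheses of Theorem 1 give
$$(\eta+\sqrt\tau)\vartheta\ll1,\qquad\tau\ll\omega\text{ in case (a)},\qquad\eta\sqrt d\ll1\text{ in case (b)}.\tag{2}$$

**The second-layer gradient.** Keep the $m$ second-layer neurons with $|o_j|\ge1/2$. With probability $1-e^{-cw}$ we have $m\ge w/2$. Define
$$s(z)=m^{-1/2}\big(\mathbf 1\{u_j\cdot h(z)>0\}\big)_{j\le m},\qquad\Phi(z)=s(z)h(z)^\top .$$
Let $\nu$ be the signed measure with mass $\beta_z$ at $z$ and mass $-\alpha_i$ at $x_i$, and put $G=\int\Phi\,d\nu$. The gradients with respect to the $u_j$ show that $\|G\|_F\le2E$.

**Ghosts and probes.** Draw further independent samples $x_{N+1},\dots,x_{2N}$ from $\mu$. By (1), with probability at least $1-4\gamma$, we have $|x_l\pm x_{l'}|\ge\delta$ for all $l\ne l'$. The sets
$$\mathcal C_l=\{z\in S:\min_\pm|z\pm x_l|<\delta/2\}$$
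are then disjoint. We include this separation in all the events below.

Write $h(z)=H(z)z$, where $H(z)$ has rows $\sqrt{2/w}\,\mathbf 1\{v_j\cdot z>0\}v_j^\top$. Say that $z$ is *near* $x_i$ if $|z-x_i|\le r_1$. Here $r_1<\delta/2$ is a fixed negative power of $\Lambda$, chosen in Appendix C. Define the local linear part of $\Phi$ and, for $z$ near $x_i$, its remainder:
$$L_i\xi=s(x_i)(H(x_i)\xi)^\top,\qquad\Psi(z)=\Phi(z)-L_iz .$$

Appendix B constructs linear maps $T_l:\mathbb R^{m\times w}\to\mathbb R^q$ that depend only on $x_l$ and $\theta_0$. There are three kinds. *Smooth* probes ($q=1$) are used under the hypotheses of Theorem 2. *Sharp* probes ($q=1$) are used under those of Theorem 1. *Vector* probes ($q=d$) are used in case (b) only.

**Lemma 1 (response of a probe).** *With probability $1-O(\gamma)$, every probe has operator norm $\lesssim1$, and the following hold for all $i\le2N$, $z\in\Omega$ and $\xi\in\mathbb R^d$.*

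1. *Smooth probes satisfy $T_i\Phi(x_i)=1+\tilde O(\eta)$ and $|T_i\Phi(z)|\le\mathbf 1\{|z-x_i|<\delta/2\}+\tilde O(\eta)$. Also $\sum_l|T_lM|^2\lesssim\|M\|_F^2$ for every matrix $M$.*
2. *Sharp probes satisfy $|T_iL_i\xi-x_i\cdot\xi|\lesssim\sqrt\tau|\xi|$ and $|T_i\Phi(z)|\le2$. If $z$ is not near $x_i$, then $|T_i\Phi(z)|\le1-cr_1^2$. If it is near, then $\rho(z):=-T_i\Psi(z)$ lies in $[0,1.1]$, and in case (a), $\rho(z)\gtrsim|z-x_i|$.*
3. *Vector probes satisfy $|T_iL_i\xi-\xi|\le|\xi|/2$, and $|T_i\Psi(z)|\lesssim\vartheta\rho(z)$ for $z$ near $x_i$.*

For given $\alpha$ and $\beta$, and $i\le N$, put
$$\xi_i=\sum_{z\text{ near }x_i}\beta_zz-\alpha_ix_i .$$
We measure the error by
$$\Xi=\sum_{i\le N}|\xi_i|,\qquad W=\sum_{i\le N}\sum_{z\text{ near }x_i}|\beta_z||z-x_i|^2,\qquad R=\sum_{i\le N}\sum_{z\text{ near }x_i}|\beta_z|\rho(z),$$
and by the sum $F$ of $|\beta_z|$ over points near no training point. Finally, split each probe reading into its own term and its cross-talk:
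$$T_lG=O_l+Y_l,\qquad O_l=\int_{\mathcal C_l}T_l\Phi\,d\nu .$$

**Lemma 2 (training points receive little more cross-talk than ghosts).** *With probability $1-O(\gamma)$, for all $\alpha$ and all reconstructions,*
$$\sum_{l\le N}|Y_l|-\sum_{l>N}|Y_l|\lesssim\begin{cases}\eta(\|\alpha\|_1+\|\beta\|_1)&\text{for smooth probes,}\\ \eta\sqrt q\,(\Xi+F+\vartheta R)&\text{for sharp and vector probes.}\end{cases}$$

The two lemmas are proved in Appendices C and D.

**Proof of Theorem 1.**

*Step 1: choosing the ghosts.* By Markov's inequality, with probability $1-O(\gamma)$ over $(\theta_0,X_T)$, the lemmas hold with conditional probability above $1/2$. Fix such a pair, and then fix any $\alpha$, $\zeta$ and reconstruction.

Let $F_0\le F$ be the sum of $|\beta_z|$ outside $\mathcal C_1\cup\dots\cup\mathcal C_N$. By (1), the expected part of this mass that lies in the ghosts' sets is at most $2\gamma F_0$. So we can choose ghosts for which both lemmas hold and this part is at most $4\gamma F_0$. For every kind of probe, the triangle inequality gives
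$$\sum_{i\le N}|O_i|\le\sum_{l\le2N}|T_lG|+\sum_{l>N}|O_l|+\Big(\sum_{l\le N}|Y_l|-\sum_{l>N}|Y_l|\Big).\tag{3}$$
For sharp probes this becomes
$$\sum_{i\le N}|O_i|\le8\gamma F_0+\tilde O\big(NE+\eta(\Xi+F+\vartheta R)\big).\tag{4}$$

*Step 2: comparing $\ell_1$ norms.* For sharp probes, Lemma 1 gives
$$O_i=x_i\cdot\xi_i-\sum_{z\text{ near }x_i}\beta_z\rho(z)+\sum_{z\in\mathcal C_i\text{ not near }x_i}\beta_zT_i\Phi(z)+\tilde O(\sqrt\tau|\xi_i|).\tag{5}$$
After expanding $\xi_i$, the coefficient of a near $\beta_z$ is $1-t$, where $t=|z-x_i|^2/2+\rho(z)\in[0,4/3]$. Hence $|1-t|\le1-t/2$. Solve (5) for $\alpha_i$, take absolute values and sum:
$$\tfrac14W+\tfrac12R+cr_1^2(F-F_0)+F_0\le\|\beta\|_1-\|\alpha\|_1+\sum_{i\le N}|O_i|+\tilde O(\sqrt\tau\,\Xi).$$
Put $D=NE+(\|\beta\|_1-\|\alpha\|_1)_+$. Insert (4), and absorb the small terms using $8\gamma\le1/2$ and (2). This yields
$$W+R+F\lesssim D+(\eta+\sqrt\tau)\,\Xi.\tag{6}$$

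*Step 3: bounding $\Xi$.* In case (a), the components of the $\xi_i$ orthogonal to $x_i$ have total length $\lesssim R$, because $|z-x_i|\lesssim\rho(z)$. The components along $x_i$ are bounded by (5) and (4). Thus
$$\Xi\lesssim D+R+F+(\eta+\sqrt\tau)\Xi .$$
In case (b), apply (3) to the vector probes. The two lemmas give
$$\Xi\lesssim D+F+\vartheta R+\eta\sqrt d\,(\Xi+F+\vartheta R).$$
In both cases (2) implies $\Xi\lesssim D+\vartheta(R+F)$. Substituting into (6) and using (2) once more gives
$$W+R+F\lesssim D,\qquad\Xi\lesssim\vartheta D .$$
The two sums in the theorem are at most $W+4F$ and $\Xi+W/2+F$, which proves the inequality.

If $\zeta=0$, the training set itself has zero loss. Any zero-loss reconstruction with $\|\beta\|_1\le\|\alpha\|_1$ has $D=0$, and so coincides with it. ∎

## 5 Dataset Reconstruction from Noisy Parameters

If a small fraction of the data may be lost, width $\sqrt{Nd}$ suffices for continuous data too. The reconstruction also no longer needs to have nearly minimal norm.

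**Theorem 2.** *Assume (1) and $w\ge\Lambda^C(\sqrt{Nd}+d)$. With probability at least $1-C\gamma$, every $\alpha$, every $\zeta$ and every reconstruction in $S$ satisfy*
$$\sum_{i\le N}\Big(|\alpha_i|-\sum_{|z-x_i|<\delta/2}|\beta_z|\Big)_+\le\Lambda^C\sqrt N\,E+5\gamma(\|\alpha\|_1+\|\beta\|_1).$$

**Proof.** Here $\eta\ll1$. Take $\Omega=S$, use smooth probes, and choose ghosts as in Step 1. Put $B=\|\alpha\|_1+\|\beta\|_1$. By Lemma 1, the left side is at most $\sum_{i\le N}|O_i|+\tilde O(\eta B)$. The three terms on the right of (3) are at most $\tilde O(\sqrt NE)$, $(1+\tilde O(\eta))4\gamma B$ and $\tilde O(\eta B)$. Since $\eta\ll\gamma$, the claim follows. ∎

For example, suppose that every $|\alpha_i|$ has order one, that $\|\beta\|_1=O(N)$, and that $E\le\gamma\Lambda^{-C}\sqrt N$. Then all but $O(\gamma N)$ training points have at least half of their weight reconstructed within distance $\delta/2$.

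## 6 Can the Width Be Reduced Further?

A standard counting argument limits every attack.

**Proposition 3.** *Let $\mu$ be uniform on the sphere or the cube, with $d\ge64\log(2N)$. Suppose an attack sees $\theta_0$ and any $B$ bits computed from the training run, and lists at most $N^2$ unit vectors. The probability that at least half of the training points are within distance $1$ of the list is at most $2^Be^{-Nd/32}$.*

**Proof.** Given $\theta_0$ and the attack's own randomness, there are at most $2^B$ possible lists. A sample is within distance $1$ of a fixed unit vector with probability at most $e^{-d/8}$. A fixed list therefore succeeds with probability at most $2^N(N^2e^{-d/8})^{N/2}\le e^{-Nd/32}$. ∎

The network has $O(w^2+wd)$ parameters. With $O(\log w)$ bits per parameter and $N\ge d$, reconstruction thus requires $w\ge c\sqrt{Nd}/\log w$. Both theorems tolerate this precision when the $|\alpha_i|$ lie between fixed negative and positive powers of $w$.

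Consequently, Theorem 2 has optimal width up to logarithms for $N\ge d$. So does Theorem 1(a) on the cube, where $\omega=2/\sqrt d$, for $N\ge d^3$.

## 7 Discussion, Limitations, and Conclusion

We have shown that the loss of Loo et al., with ties broken by the $\ell_1$ norm, identifies the entire training set when the network has far fewer neurons than training points. For quantized data it does so at essentially the smallest possible width.

The results have four limitations.

- For exact recovery of continuous data, the power of $N$ is optimal, but a factor $\sqrt d$ separates the upper and lower bounds.
- The square-root width uses independent sampling. For an arbitrary fixed separated dataset, our argument needs a larger polynomial width (end of Appendix D).
- The theorems allow any $\zeta$, but we do not bound $\zeta$ for standard nonlinear training at these widths.
- Like the original theorem, ours describe the solutions of the reconstruction problem. We do not prove that an efficient optimizer finds them.

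# Appendix

## A Standard Tools and the Geometry of the Initialization

Below, $\varepsilon$ denotes independent uniform signs. We use five known facts.

**(F1)** (Tropp, 2016.) Independent positive semidefinite $p\times p$ matrices satisfy
$$\mathbb E\Big\|\sum A_j\Big\|\le2\Big\|\sum\mathbb EA_j\Big\|+O(\log2p)\,\mathbb E\max_j\|A_j\|.$$

**(F2)** If $y_1,\dots,y_m\in\mathbb R^p$ are i.i.d., $\|y_j\|_\infty\le K$ and $d\le m$, then
$$\mathbb E\max_{|I|\le d}\Big\|\sum_j(y_jy_j^\top)_{I\times I}\Big\|\le2m\|\mathbb Ey_1y_1^\top\|+O\big(K^2d\log^4(2pm)\big).$$
This is the Rudelson–Vershynin (2008) estimate after symmetrization; see Foucart and Rauhut (2013, Lemma 12.36).

**(F3)** (Relative VC bounds; Boucheron et al., 2005, Section 5.1.) Let a class of sets have growth function $\Pi$. With probability $1-O(\gamma)$ over $m$ samples, the empirical and true frequencies of every set are each at most twice the other plus $O(\log(\Pi(2m)/\gamma)/m)$.

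**(F4)** (Massart's lemma.) For a finite set $\mathcal A$ of vectors,
$$\mathbb E\max_{A\in\mathcal A}|\varepsilon\cdot A|\le\sqrt{2\log(2|\mathcal A|)}\,\max_{A\in\mathcal A}|A|.$$

**(F5)** (Maurer, 2016.) For a bounded set of tuples $(y_i)$ of Euclidean vectors and $L$-Lipschitz functions $f_i$,
$$\mathbb E\sup\sum_i\varepsilon_if_i(y_i)\le\sqrt2L\,\mathbb E\sup\sum_{i,j}\varepsilon_{ij}y_{ij}.$$

Since $1/\gamma\le\Lambda$, Markov's inequality turns a bound $\mathbb EA\lesssim B$ for nonnegative $A$ into $A\lesssim B$ with probability $1-\gamma$. We use this a bounded number of times.

Through Appendix C, the separated points $x_1,\dots,x_{2N}$ and the number $m\ge w/2$ are fixed. By Sauer's lemma, $H(z)$ takes at most $(w+1)^d$ values, and the pair $(H(z),s(z))$ takes at most $(w+1)^{2d}$ values.

**Lemma 3.** *With probability $1-O(\gamma)$, no preactivation at any $x_l$ vanishes, $\max_j|v_j|\le\Lambda\sqrt d$, and the following hold for all $x,z\in S$, with $r=|x-z|$.*

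**(G1)** *We have $\|H(z)\|\le5$, $|h(z)|\ge c$ and $|h(x)-h(z)|\le5r$. The angle between $h(x)$ and $h(z)$ lies between $cr$ and $\min(O(r),\pi/2)$.*

**(G2)** *The number $k$ of coordinates in which $s(x)$ and $s(z)$ differ satisfies*
$$cwr-O(d\log w)\le k\le O(wr+d\log w).$$

**(G3)** *Every index set $J$ satisfies*
$$\sum_{j\in J}(v_j\cdot z)^2\lesssim|J|+d,\qquad\sum_{j\in J}\big(u_j\cdot(h(x)-h(z))\big)^2\lesssim(|J|+d)r^2 .$$

**Proof.** Gaussian concentration bounds $\max_j|v_j|$ and shows that the matrix $V$ with rows $v_j$ has norm at most $3\sqrt w$. This gives the two bounds with constant $5$.

For a unit vector $e$, consider the set $\{v:v\cdot x>0,\ v\cdot z>0,\ |v\cdot e|\ge0.1\}$ if $x\cdot z\ge0$, and the set $\{v:v\cdot x<0,\ v\cdot z\ge0.1\}$ otherwise. These sets have Gaussian measure at least $0.17$ and form a class of VC dimension $O(d)$. With probability $1-e^{-cw}$, each contains at least $w/10$ of the $v_j$.

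For any real $t$, take $e$ parallel to $z-tx$. We obtain $|h(z)-th(x)|\ge c|z-tx|$ in the first case, and $|h(z)-th(x)|\ge c$ in the second. This proves the lower bounds in (G1). The upper bound on the angle follows from the Lipschitz bound and the nonnegativity of $h$. Given (G1), the preactivations at the $x_l$ are almost surely nonzero.

Given $V$, a coordinate of $s$ differs at $x$ and $z$ with probability equal to their feature angle divided by $\pi$. The growth function of these events is $e^{O(d\log w)}$, so (F3) gives (G2).

For (G3), note that $h(x)-h(z)$ lies in one of $(w+1)^{2d}$ subspaces of dimension at most $2d$, determined by $V$. A $|J|\times2d$ Gaussian matrix has norm above $\sqrt{|J|}+\sqrt{2d}+t$ with probability at most $e^{-t^2/2}$. Take a union bound over subspaces and sets $J$. The bound for the $v_j$ is the same argument with one subspace. ∎

Set $r_0=\Lambda^2d/w$. By (G2),
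$$r\lesssim\frac{k+d}{w},\qquad r>r_0\ \Rightarrow\ k\ge cwr\ge d,\qquad r\le r_0\ \Rightarrow\ k\lesssim d.\tag{7}$$

## B Construction of the Probes

Let $\lambda=\Lambda^2$. For standard Gaussians $t,t'$ with correlation $y$, put
$$\kappa_1(y)=-\sqrt2\,\mathbb E[\cos(\lambda t)\sigma(t')],\qquad\kappa_2(y)=\mathbb E[\sin(\lambda t)\mathbf 1\{t'>0\}].$$
Gaussian integration by parts gives
$$\kappa_2'(y)=\frac{\lambda}{\sqrt{2\pi}}e^{-\lambda^2(1-y^2)/2},\qquad\kappa_1'=\sqrt2\lambda\kappa_2,\qquad\kappa_2(0)=0,\qquad\kappa_1(0)=-\frac{e^{-\lambda^2/2}}{\sqrt\pi}.$$
Both functions are therefore increasing and convex on $[0,1]$, and $\kappa_1$ is even. Integrating over $[1-2\lambda^{-2},1]$ gives $\kappa_2(1)\ge c/\lambda$ and $\kappa_1(1)\ge c/\lambda^2$. Also $\kappa_2(1)\le1/2$ and $|\kappa_1|\le\kappa_1(1)$. For $y\in[0,1]$,
$$0\le\frac{\kappa_2(y)}{\kappa_2(1)}\le y,\qquad1-O(\lambda^3)(1-y)\le\frac{\kappa_1(y)}{\kappa_1(1)}\le y.\tag{8}$$
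Define
$$\psi_1(t)=-\cos(\lambda t)/\kappa_1(1),\qquad\psi_2(t)=\sin(\lambda t)/\kappa_2(1).$$

Exact recovery requires a probe that notices even one neuron changing state. We therefore add spikes near zero. With $\tau_1=\Lambda^3\tau$, let
$$\chi_1(t)=\frac{\mathbf 1\{|t|\le\tau_1\}}{\sqrt{\tau_1}},\qquad\chi_2(t)=\frac{\operatorname{sign}(t)\mathbf 1\{|t|\le1\}}{\sqrt{|t|+\tau}} .$$
Fix an even real Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$. Put $K_\lambda(t)=\lambda K(\lambda t)$ and $\tilde\chi=\chi-\chi*K_\lambda$. Then $\tilde\chi$ has no frequencies in $[-\lambda,\lambda]$, and $\|\tilde\chi\|_1=O(\|\chi\|_1)$. Set
$$\psi_1^\sharp=\psi_1-\tilde\chi_1,\qquad\psi_2^\sharp=(\psi_2+r_1^3\tilde\chi_2)/Z .$$
Here $Z=1+O(r_1^3)$ is chosen so that $\mathbb E[\psi_2^\sharp(t)\mathbf 1\{t>0\}]=1$.

Let $\hat h=h/|h|$. A probe is specified by functions $\psi:\mathbb R\to\mathbb R$ and $g_l:\mathbb R^d\to\mathbb R^q$. Put $p_l=m^{-1/2}(\psi(u_j\cdot\hat h(x_l)))_{j\le m}$, let $Q_l$ have rows $w^{-1/2}g_l(v_j)^\top$, and define
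$$T_l(ab^\top)=(p_l\cdot a)\,Q_l^\top b .$$
With $t=v\cdot x_l$, the three kinds are as follows.

| Probe | $\psi$ | $g_l(v)$ |
|---|---|---|
| smooth | $\psi_2$ | $\psi_1(t)$ |
| sharp | $\psi_2^\sharp$ | $\psi_1^\sharp(t)$ |
| vector | $\psi_2$ | $\psi_1(t)x_l+\psi_2(t)(v-tx_l)/\sqrt2$ |

The functions $\psi_1,\psi_2$ are $\tilde O(1)$. The squares of the sharp functions are $\lesssim1+\chi_2^2$ for $t\neq0$. They are therefore $\lesssim1/\tau$ and have Gaussian mean $\lesssim1$. Expectations involving $p_l$ are always conditional on a first layer satisfying (G1).

**Decorrelation.** Let $v$ be a standard Gaussian vector, and let $x,z$ be unit vectors with $\operatorname{dist}(x,\mathbb Rz)\ge c\delta$. Given $v\cdot z$, the variable $v\cdot x$ has standard deviation at least $c\delta$. Conditional expectation thus damps a frequency $\lambda'$ by at least $e^{-c\delta^2\lambda'^2}$.

Each of our four scalar functions is a sinusoid of frequency $\lambda$ plus a function of $L^1$ norm $O(1)$ with no lower frequencies. Since $\delta\lambda\ge\log^2w$, Fourier inversion gives
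$$|\mathbb E[\psi(v\cdot x)\mid v\cdot z]|\le w^{-20}$$
for each of them. For the vector-valued $g_l$, one Gaussian integration by parts gives the bound $w^{-20}(1+|v\cdot z|)$.

Apply this in each layer, using (G1) in the second. We obtain
$$|\mathbb EQ_l^\top h(z)|\le w^{-10}\ \ (z\notin\mathcal C_l),\qquad|\mathbb E\,p_l\cdot s(z)|\le w^{-10}\ \ (|z-x_l|\ge\delta/2).\tag{9}$$
Likewise, the second-moment matrices of $(g_l(v))_{l\le2N}$ and $(\psi(u\cdot\hat h(x_l)))_{l\le2N}$ have off-diagonal blocks of norm at most $w^{-10}$. Their diagonal blocks have norm $\lesssim1$, so both matrices have norm $\lesssim1$.

**Lemma 4.** *For each kind of probe, the following hold with probability $1-O(\gamma)$, uniformly in the indices, the vectors $a,b$, and $z\in S$.*

**(B1)** $\sum_l(p_l\cdot a)^2\lesssim(n/w)|a|^2$ *and* $\sum_l|Q_l^\top b|^2\lesssim(nq/w)|b|^2$.

**(B2)** *We have $|p_l|,\|Q_l\|\lesssim1$. If $q=1$ and $|I|\le d$, then $\sum_{l\in I}(p_l\cdot a)^2\lesssim|a|^2$ and $\sum_{l\in I}(Q_l^\top b)^2\lesssim|b|^2$.*

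**(B3)** *The quantities $p_l\cdot s(z)$, $Q_l^\top h(z)$ and $Q_l^\top H(x_l)z$ are within $\tilde O(\sqrt{d/w})$ of their means. If $q=1$ and $|I|\le d$, the same holds in Euclidean norm for $(Q_l^\top h(z))_{l\in I}$.*

**(B4)** *For $l\ne i$, $|p_l\cdot s(x_i)|\lesssim w^{-1/2}$ and $|Q_l^\top h(x_i)|\lesssim\sqrt{q/w}$.*

**Proof.** *(B1).* Apply (F1) to the outer products of the vectors $(g_l(v_j))_l$, and then of $(\psi(u_j\cdot\hat h(x_l)))_l$. It suffices to show that their largest squared norms have expectations $\lesssim nq$ and $\lesssim n$, respectively. This is immediate except for the spikes.

For these, let $y_1,\dots,y_{2N}$ be unit vectors at mutual distance at least $\delta'=c\delta$, and put $U=\sum_l\chi_2(v\cdot y_l)^2$ with $v$ standard Gaussian. Let $p$ be the largest integer with $(5/\delta')^{p-1}\le\sqrt w$. Then $w^{1/p}\le(5/\delta')^2\lesssim1$.

Condition on at most $p-1$ of the values $v\cdot y_l$. By volume comparison, at most $\sqrt w$ of the vectors lie within $\delta'/4$ of the span of the conditioned ones. Each of these contributes at most $1/\tau$ to $U$. For every other vector, the conditional density of $v\cdot y_l$ is at most $4/\delta'$, and $\int\chi_2^2\lesssim1$. The conditional mean of $U$ is therefore $\lesssim N+\sqrt w/\tau\le n$.

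Expanding $U^p$ and iterating gives $(\mathbb EU^p)^{1/p}\lesssim n$. The maximum of $w$ copies of $U$ thus has mean at most $(w\,\mathbb EU^p)^{1/p}\lesssim n$.

*(B2).* Use (F2), noting for sharp probes that $d/\tau\le w$. For the vector probe, $\|Q_l\|\lesssim1+\|V\|/\sqrt w$. These arguments also bound the expectations of the corresponding squared maxima.

*(B3).* For $p_l\cdot s(z)$, symmetrize over the second-layer neurons. There are $e^{O(d\log w)}$ pairs $(l,s(z))$. So (F4) bounds the expected deviation by $O(\sqrt{d\log w/m})\,\mathbb E\max_l|p_l|$, which is $\lesssim\sqrt{d/w}$.

For the other quantities, pair with a unit vector $e$, and set $g=e\cdot g_l$ or $g=\sum_{l\in I}e_lg_l$. We must control the empirical means of
$$g(v)\sigma(v\cdot z)\quad\text{and}\quad g(v)\mathbf 1\{v\cdot x_l>0\}(v\cdot z).$$
By (B2), $\mathbb E\sup_gw^{-1}\sum_jg(v_j)^2\lesssim1$.

Clip $v\cdot z$ to $[-L,L]$, where $L$ is a large fixed power of $\Lambda$. By (G3), at most $d$ of the values $v_j\cdot z$ are clipped, and their squares sum to $\tilde O(d)$. By Cauchy–Schwarz, clipping changes each empirical mean by $\tilde O(\sqrt{d/w})$ and each true mean by less than $w^{-10}$.

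For the clipped functions, restrict $e$ and $z$ to $w^{-10}$-nets. This changes the means negligibly, again by Cauchy–Schwarz. There remain $e^{O(d\log w)}$ functions, and symmetrization with (F4) finishes the proof.

*(B4).* The bound on $Q_l^\top h(x_i)$ for $q=d$ follows from (B3) and (9). Each remaining quantity is an average of independent terms. After clipping $v_j\cdot x_i$ at $\Lambda$, which with high probability changes no term, these have variance $\lesssim1$ and magnitude $\lesssim\sqrt w$. Apply Bernstein's inequality, (9), and a union bound over pairs. ∎

## C Proof of Lemma 1

The operator norm bound follows from (B2).

**Smooth probes.** Let $\varphi$ be the angle between $h(x_i)$ and $h(z)$. The two factors of $T_i\Phi(z)$ have means $\kappa_2(\cos\varphi)/\kappa_2(1)$ and $\kappa_1(x_i\cdot z)/\kappa_1(1)$. The pointwise claims follow from (B3), (8), (9), $|\kappa_1|\le\kappa_1(1)$ and $\sqrt{d/w}\le\eta$.

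The Gram matrix of the probes is $m^{-1}\sum_jD_j\Gamma D_j$, where $\Gamma=(Q_l^\top Q_{l'})_{l,l'}$ and $D_j=\operatorname{diag}(\psi_2(u_j\cdot\hat h(x_l)))_l$. Given $V$, its mean has norm $\lesssim1$, by (B2) and decorrelation. By (B1), each matrix $m^{-1}D_j\Gamma D_j$ has norm $\lesssim n/w^2\le1$. Now (F1) gives the last claim.

**Sharp probes.** The means are now
$$\mathbb E\,p_i\cdot s(z)=\frac{\kappa_2(\cos\varphi)}{\kappa_2(1)}+O(r_1^3),\qquad\mathbb E\,p_i\cdot s(x_i)=1,$$
$$\mathbb EQ_i^\top h(z)=\frac{\kappa_1(x_i\cdot z)}{\kappa_1(1)}+\tilde O(\sqrt\tau),\qquad\mathbb EQ_i^\top H(x_i)z=x_i\cdot z+\tilde O(\sqrt\tau).\tag{10}$$
By (B3), all deviations from these means are $\tilde O(\sqrt\tau)$. This gives the bound on $T_iL_i$ and the bound $|T_i\Phi(z)|\le2$. If $|z-x_i|>r_1$, then $\cos\varphi\le1-cr_1^2$ by (G1), so (8) gives $|T_i\Phi(z)|\le1-cr_1^2$.

Now let $r=|z-x_i|\le r_1$. We require $\lambda^3r_1^2$ to be small. Then (8) and (10) show that $Q_i^\top h(z)$ and $p_i\cdot s(x_i)$ lie in $[1/2,2]$, and that $T_i\Phi(z)\ge-0.05$. Hence $\rho(z)=T_iL_iz-T_i\Phi(z)\le1.1$.

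For the lower bound, put
$$a=s(z)-s(x_i),\qquad b=h(z)-H(x_i)z,\qquad\text{so that}\quad\Psi(z)=a\,h(z)^\top+s(x_i)b^\top.\tag{11}$$
Let $J$ be the support of $a$, and let $k=|J|$. The vector $b$ is nonnegative, is supported on the first-layer neurons that change state, and satisfies $|b|\le10r$. We claim that
$$\rho(z)\gtrsim\frac{k}{\sqrt{w(k+d^{3/2})}}+\mathbf 1\{r\le r_0\}\,d^{-3/4}\|b\|_1.\tag{12}$$

*Second layer.* Suppose $k\ge1$, and write $t_j=u_j\cdot\hat h(x_i)$. Then
$$-p_i\cdot a=\frac1m\sum_{j\in J}\operatorname{sign}(t_j)\psi_2^\sharp(t_j).$$
For $0<|t|\le1/\lambda$ we have $\operatorname{sign}(t)\psi_2(t)\ge\lambda|t|$. The function $\chi_2*K_\lambda$ is odd and $O(\lambda^2)$-Lipschitz, so its product with $r_1^3$ is dominated by $\lambda|t|$. For $|t|>1/\lambda$, both $\psi_2^\sharp(t)$ and $(|t|+\tau)^{-1/2}$ are $\tilde O(1)$. Consequently, for all $t\ne0$,
$$\operatorname{sign}(t)\psi_2^\sharp(t)\ge\frac{r_1^3}{2\sqrt{|t|+\tau}}-\tilde O(1)\,\mathbf 1\{|t|>1/\lambda\}.\tag{13}$$

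A neuron $j\in J$ changes state, so $|t_j|=O(|u_j\cdot(h(z)-h(x_i))|)$. By (G3), there is an absolute constant $c_0$ such that
$$\sum_{j\in J'}t_j^2\le\Lambda^{c_0}(|J'|+d)r^2\quad\text{for all }J'\subseteq J.\tag{14}$$
We now fix $r_1=\Lambda^{-c_0-4}$, which meets the earlier requirements.

Apply (14) to $J'=\{j\in J:|t_j|>1/\lambda\}$. Since $\lambda^2\Lambda^{c_0}r_1^2\le1/2$, we obtain, using (7),
$$|J'|\lesssim dr^2\lesssim d(k+d)^2/w^2\le2k(d/w+\tau^2)\ll k .$$
Next apply (14) to $J$ itself. The average of $|t_j|$ over $J$ is
$$\lesssim r\sqrt{1+d/k}\lesssim\frac{(k+d)^{3/2}}{w\sqrt k}\lesssim\frac{k+d^{3/2}}{w}.$$
By Jensen's inequality, the positive terms in (13) sum to $\gtrsim k\sqrt{w/(k+d^{3/2})}$. This is $\gtrsim k$, so it dominates the negative terms. Therefore
$$-p_i\cdot a\gtrsim\frac{k}{\sqrt{w(k+d^{3/2})}}.\tag{15}$$
For $k=0$ both sides vanish.

*First layer.* Suppose $r\le r_0$. A neuron that changes state has $|v_j\cdot x_i|\le|v_j|r_0\le\tau_1$. On $[-\tau_1,\tau_1]$ we have
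$$\psi_1^\sharp\le-\tau_1^{-1/2}+O(\lambda\sqrt{\tau_1})\le-\tfrac12\tau_1^{-1/2}.$$
Hence $-Q_i^\top b\ge\|b\|_1/(2\sqrt{w\tau_1})\gtrsim d^{-3/4}\|b\|_1$. Together with (11) and (15), this proves (12) for $r\le r_0$.

Suppose instead $r>r_0$. By (B2), $|Q_i^\top b|\lesssim r$. By (8), (10) and (B3), we also have the one-sided bound $Q_i^\top b\lesssim\sqrt\tau$. Moreover,
$$\min(r,\sqrt\tau)\le2\tau^{1/4}\frac{r}{\sqrt{r+\tau}} .$$
By (7), the right side of (15) is at least $cr/\sqrt{r+\tau}$. Since $\tau\ll1$, it dominates any positive part of $Q_i^\top b$. This completes the proof of (12), and in particular $\rho\ge0$.

In case (a), a near point $z\ne x_i$ has $r\ge\omega\gg\tau$. Thus $r>r_0$ and $k\ge d^{3/2}$. In case (b), $r>r_0$ implies $k\ge d$. Using (7) and (12), we conclude that
$$\begin{aligned}r>r_0:&\qquad r+|a|+|b|\lesssim\sqrt{k/w}\lesssim\vartheta\rho(z),\\ r\le r_0:&\qquad\|a\|_1+\|b\|_1\lesssim d^{3/4}\rho(z).\end{aligned}\tag{16}$$
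This includes the claim $\rho(z)\gtrsim r$ in case (a).

**Vector probes.** The variables $t=v\cdot x_i$ and $v-tx_i$ are independent, so
$$\mathbb EQ_i^\top H(x_i)=x_ix_i^\top+(I-x_ix_i^\top)=I .$$
With (B3), this proves the bound on $T_iL_i$.

By (11) and (B2), $|T_i\Psi(z)|\lesssim|p_i\cdot a|+|Q_i^\top b|$. Since $\psi_2=\tilde O(1)$, the first term is $\lesssim k/w\lesssim\rho(z)$. If $r>r_0$, the second term is $\lesssim r\lesssim k/w$ as well. If $r\le r_0$, use that the rows of $Q_i$ have norm $\lesssim\sqrt{d/w}\le d^{-1/2}$. Then (16) gives $|Q_i^\top b|\lesssim d^{-1/2}\|b\|_1\lesssim d^{1/4}\rho(z)$. ∎

## D Proof of Lemma 2

For a matrix $M$ and $0\le i\le2N$, write
$$[M]_i=(\mathbf 1\{l\ne i\}\,T_lM)_{l\le2N}\in(\mathbb R^q)^{2N}.$$
Let $i(z)$ be the index with $z\in\mathcal C_{i(z)}$, or $0$ if there is none. Then $Y=\int[\Phi(z)]_{i(z)}\,d\nu(z)$. We decompose $Y$ into the following *atoms*, each with a *price*.

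1. $[a\,h(z)^\top]_{i(z)}$, where $a=s(z)$, or $a=s(z)-s(x_{i(z)})$ if $i(z)\ne0$. The price is $|a|$.
2. $[s(x_i)b^\top]_i$, where $b$ lies in the range of $H(x_i)$ or of some $H(z)-H(x_i)$. The price is $|b|$.
3. $[e_jh(x_i)^\top]_i$ and $[s(x_i)e_j^\top]_i$, where $e_j$ is a coordinate vector. The price is $d^{-1/2}$.

In types 2 and 3, $i$ ranges over all $2N$ points. Let $\mathcal B$ be the symmetric convex hull of the nonzero atoms divided by their prices.

**Step 1: random signs.** We show that
$$\mathbb E_\varepsilon\sup_{A\in\mathcal B}\varepsilon\cdot A\lesssim\eta\sqrt q.\tag{17}$$
By linearity it suffices to treat each type of atom.

For type 3, (B1) and (B4) give squared norm $\lesssim nq/w^2=\eta^2q/d$. There are at most $4Nw$ such atoms, so (F4) applies.

For type 2, the same estimates give squared norm $\lesssim(\eta^2q/d)|b|^2$. The vectors $b$ lie in $e^{O(d\log w)}$ subspaces of dimension at most $d$. Apply (F4) to $1/2$-nets of their unit spheres.

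For type 1, divide $S$ into $e^{O(d\log w)}$ classes on which $s(z)$ and $i(z)$ are constant. Take a $w^{-10}$-net inside each class. By (G1) and (B2), moving $z$ to the net changes $\varepsilon\cdot A$ by at most $w^{-5}|a|$. We now separate the two values of $q$.

If $q=d$, then (B3) and (9) give $|Q_l^\top h(z)|\lesssim\sqrt{d/w}$ for $l\ne i(z)$. By (B1), the atom has norm $\lesssim\eta|a|$. Now (F4) gives the bound $\tilde O(\eta\sqrt d)$.

If $q=1$, let $I$ consist of the $d$ indices $l\ne i(z)$ with largest $|Q_l^\top h(z)|$, or of all such indices if there are fewer. By (B3) and (9),
$$\sum_{l\in I}(Q_l^\top h(z))^2\lesssim d/w .$$
By Cauchy–Schwarz and (B2), these indices contribute $\lesssim\sqrt{d/w}\,|a|\le\eta|a|$, whatever the signs are. Every other index $l\neq i(z)$ has $(Q_l^\top h(z))^2\lesssim1/w$. By (B1), the rest of the atom has squared norm $\lesssim(\eta^2/d)|a|^2$. Applying (F4) to this part completes (17).

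**Step 2: exchanging samples and ghosts.** Condition on $\theta_0$ and on the unordered pairs $\{x_i,x_{N+i}\}$. The atoms and all the preceding events are defined symmetrically in the $2N$ points. Which member of each pair is the training point is decided by independent fair coins.

The function $(y,y')\mapsto|y|-|y'|$ is $\sqrt2$-Lipschitz. So (F5) and (17) give
$$\mathbb E\sup_{A\in\mathcal B}\sum_{i\le N}\big(|A_i|-|A_{N+i}|\big)\lesssim\eta\sqrt q .$$
The supremum is nonnegative, so the same bound holds with probability $1-\gamma$. On this event, any linear combination $Y=\sum_Ac_AA$ of atoms satisfies
$$\sum_{l\le N}|Y_l|-\sum_{l>N}|Y_l|\lesssim\eta\sqrt q\sum_A|c_A|\operatorname{price}(A).\tag{18}$$

**Step 3: pricing the cross-talk.** Each $[\Phi(z)]_{i(z)}$ has price at most $1$. This proves the lemma for smooth probes. For the other probes, write
$$Y=\sum_{i\le N}[L_i\xi_i]_i+\sum_{i\le N}\sum_{z\text{ near }x_i}\beta_z[\Psi(z)]_i+\sum_{\text{other }z}\beta_z[\Phi(z)]_{i(z)} .$$
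The first sum has total price at most $5\Xi$, and the last has total price at most $F$.

If $z$ is near $x_i$ with $r>r_0$, then (11) and (16) show that $[\Psi(z)]_i$ has price $\lesssim\vartheta\rho(z)$. If $z=x_i$, it vanishes.

The remaining range $0<r\le r_0$ occurs only in case (b). There we write
$$\Psi(z)=a\,h(x_i)^\top+s(x_i)b^\top+a\,(h(z)-h(x_i))^\top .$$
Expand the first two terms in atoms of type 3. By (16), their total price is $d^{-1/2}(\|a\|_1+\|b\|_1)\lesssim\vartheta\rho(z)$.

We bound the third term directly. By Cauchy–Schwarz and (B1), and then by $\eta\le d^{-1/2}$ and (16),
$$\sum_l\big|T_l\big(a(h(z)-h(x_i))^\top\big)\big|\lesssim\frac{n\sqrt q}{w}\,r_0|a|\lesssim\eta^2\sqrt q\,|a|\lesssim\eta\sqrt q\,\vartheta\rho(z).$$
Adding these terms to (18) by the triangle inequality proves the lemma. ∎

**Fixed datasets.** Suppose $X_T$ is deterministic, with $|x_i\pm x_l|\ge\delta$ for $i\ne l$, and use no ghosts. By (B1), (B3), (B4) and (9), every atom has Euclidean norm at most $\tilde O(\eta\sqrt q)$ times its price. Cauchy–Schwarz then bounds $\sum_{i\le N}|Y_i|$ as in Lemma 2, with $\eta\sqrt N$ in place of $\eta$. Condition (2) survives this replacement when $w\ge\Lambda^CN^2d^2$. At that width, the conclusion of Theorem 1(b) therefore holds for each such dataset.
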